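# Exact Asymptotics of the Delete-$k$ Jackknife in High-dimensional Regularized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clarté et al. (2024) computed the biases and variances reported by subsampling in generalized linear models when $n/d\to\alpha$ and a fixed fraction $r$ of the data is kept. They described the jackknife by sending $r\to1$ afterwards. We analyze the jackknife itself, for every number $k=o(n)$ of deleted samples, including $k=1$. The covariates may be non-Gaussian, and the convex loss and penalty need not be smooth or strongly convex. Under a non-degeneracy condition we prove that: i) the variance estimate has an explicit limit that does not depend on $k$; ii) for smooth problems such as ridge and logistic regression, the limit $r\to1$ also gives the correct bias estimate; iii) for linear regression with kinks, such as the Lasso or Huber regression, the squared bias estimate diverges as $C_k\sqrt{n/k}$. We compute $C_k$ exactly. It depends on $k$ and can depend on the law of the covariates, and the fixed-ratio theory sees only $C_\infty$.

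## 1 Introduction

An estimator is of limited use without a measure of its error. The jackknife supplies one by refitting the model with a few observations removed. The spread of the refits estimates the variance, and their average displacement estimates the bias.

When the dimension $d$ is comparable to the sample size $n$, the classical guarantees for these estimates no longer apply. Theorem 4.1 of Clarté et al. (2024) replaces them by exact formulas, for ridge regression in the main text and for convex losses and penalties in their Appendix A. The derivation requires a fixed law of sample weights, so a positive fraction $1-r$ of the data must be deleted. The jackknife entry of the theorem takes $n\to\infty$ first and $r\to1$ second.

The actual jackknife has $1-r=1/n$, and its squared bias estimate multiplies a difference of overlaps by $n^2$. Knowing the limits of the overlaps says nothing at that precision. We extend the theorem to the whole missing range $1\le k=o(n)$. The order of limits turns out to be harmless for the variance and for smooth problems. For the bias of non-smooth problems, it changes the answer.

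## 2 Setting & motivation

We observe $(x_i,y_i)_{i\le n}$, with $n/d\to\alpha\in(0,\infty)$. For $S\subset[n]$ define
$$
\hat\theta^S=\operatorname*{argmin}_{\theta\in\mathbb R^d}\ \sum_{i\notin S}\ell(y_i,x_i^\top\theta)+\sum_{j=1}^d g(\theta_j),\qquad \hat\theta=\hat\theta^{\emptyset}. \tag{1}
$$
Call a function on $\mathbb R$ *regular* if it is finite, convex, and $C^2$ outside a finite set.

**Assumption 1.**

- The matrix $X$ with rows $x_i$ has i.i.d. entries distributed as $Z/\sqrt d$. Here $Z$ is centered and sub-Gaussian, with variance one and a bounded density.
- $(\theta_{\star j})$ and $(\varepsilon_i)$ are square-integrable i.i.d. sequences, independent of each other and of $X$, and $\rho=\mathbb E\theta_{\star j}^2>0$.
- $y_i=\varphi(x_i^\top\theta_\star,\varepsilon_i)$, where $\varphi$ grows at most linearly and is continuous almost everywhere under $\mathcal N(0,\rho)\otimes\mathrm{law}(\varepsilon)$.
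- The penalty $g$ is regular. Either $\ell(y,z)=L(y-z)$ with $L$ regular, or there are finitely many labels and each $\ell(y,\cdot)$ is regular.

The loss need not match the law of the labels.

### 2.1 What is known about a single fit

Let $(z,\omega)$ be centered Gaussian with variances $\rho,q$ and covariance $m$. Put $y=\varphi(z,\varepsilon)$ and $h=\hat m\theta_\star+\sqrt{\hat q}\,\xi$. The scalars $\varepsilon$, $\theta_\star$ and $\xi\sim\mathcal N(0,1)$ are independent of each other and of $(z,\omega)$. Define
$$
F=F(\omega)=\frac{\operatorname{prox}_{v\ell(y,\cdot)}(\omega)-\omega}{v},\qquad G=G(h)=\operatorname{prox}_{g/\hat v}(h/\hat v).
$$
The usual self-consistent equations are
$$
\begin{cases}m=\mathbb E[\theta_\star G]\\ q=\mathbb E G^2\\ v=\mathbb EG'\end{cases}
\qquad
\begin{cases}\hat m=(\alpha\,\mathbb E[zF]+m\hat v)/\rho\\ \hat q=\alpha\,\mathbb EF^2\\ \hat v=-\alpha\,\mathbb EF'.\end{cases} \tag{2}
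$$

**Assumption 2.** System (2) has a solution with $v,\hat v,\hat q>0$ and
$$\kappa:=\alpha\,\mathbb E[F'^2]\,\mathbb E[G'^2]<1.$$

The last inequality is mild. The variables $a=-vF'$ and $b=\hat vG'$ lie in $[0,1]$, and
$$
\mu:=v\hat v=\alpha\,\mathbb Ea=\mathbb Eb,\qquad \kappa=\frac{\mathbb Ea^2}{\mathbb Ea}\cdot\frac{\mathbb Eb^2}{\mathbb Eb}. \tag{3}
$$
So $\kappa<1$ unless both $a$ and $b$ take only the values $0$ and $1$, as happens when (1) is a linear program. Proposition 4.4 verifies Assumption 2 for strongly convex penalties.

### 2.2 Jackknife estimates

Let $\langle\cdot\rangle_k$ denote the average over all $S$ of size $k$. Define $\beta_k=\frac nk(\langle\hat\theta^S\rangle_k-\hat\theta)$ and
$$
\widehat{\mathrm{Bias}}{}^2_k=\frac1d\|\beta_k\|^2,\qquad
\widehat{\mathrm{Var}}_k=\frac{n}{kd}\Big\langle\big\|\hat\theta^S-\langle\hat\theta^S\rangle_k\big\|^2\Big\rangle_k .
$$
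For $k=1$ these are the classical jackknife estimates, up to factors $(n-1)/n$. For $k=(1-r)n$ they are the rescaled subsampling estimates of Clarté et al.

## 3 Contributions & related work

Since Clarté et al. (2024), the fixed-ratio theory has been extended to unpenalized robust and logistic regression (Bellec and Koriyama, 2024), to convex separable penalties (Koriyama et al., 2024), and to ridge regression with general weights (Du and Patil, 2024). These works also keep the resampling proportions fixed as $n\to\infty$. Our **main contributions** are:

- We find the exact size of the jackknife bias estimate for piecewise quadratic losses and penalties, for all $1\le k=o(n)$ (Theorem 4.3). This is our principal result. To our knowledge, neither the divergence nor its constant was known.
- We prove that $n\to\infty$ and $r\to1$ can be exchanged in the bias estimate of smooth problems, including both examples of Clarté et al. (Theorem 4.2).
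- We obtain the limit of the variance estimate over the same range of $k$, with or without smoothness (Theorem 4.1).

**Further related work —** The failure of the jackknife variance for quantiles, and its repair by deleting more points, are classical (Shao and Wu, 1989). El Karoui and Purdom (2018) found the jackknife variance inflation for least squares in the proportional regime. L. Lin et al. (2024) study jackknife bias correction for smooth estimators with $d=o(n)$.

Cui (2026) derives precise asymptotics of leave-one-out influences, and H. Lin et al. (2026) bound the error of approximate leave-one-out with non-smooth penalties. Pintelas (2026) finds an amplification factor of the same type as $1/(1-\kappa)$ in the variance of cross-validation, and identifies piecewise linear problems as critical. Theorem 4.1 is close to these works, since it concerns the first-order effect of a deletion. The bias depends on the remainders of that first-order expansion, which add up across deletions.

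We borrow several techniques. The use of message passing and restricted invertibility to locate a minimizer follows Bayati and Montanari (2012), with the stationary initialization of Donoho and Montanari (2016). The condition $\kappa<1$ is the de Almeida–Thouless, or replicon, condition (Bolthausen, 2014; Vilucchio et al., 2025). Removing rows and columns is the cavity method of El Karoui et al. (2013). Appendix E adapts the variational method of Bellec and Koriyama (2023).

## 4 Main technical results

Assumptions 1 and 2 are in force in the three theorems. Each rests on a description of how the optimality conditions of (1) respond to a perturbation of $o(n)$ coordinates (Appendix B).

### 4.1 Variance

**Theorem 4.1 (Jackknife variance).** Almost surely, for every sequence $1\le k=o(n)$, the minimizers $\hat\theta^S$ with $|S|\le k$ exist and are unique for large $n$, and
$$
\widehat{\mathrm{Var}}_k\longrightarrow\frac{\hat q\,\mathbb E[G'^2]}{1-\kappa}.
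$$

### 4.2 Bias of smooth problems

**Theorem 4.2 (Exchange of limits).** Suppose that one of the following holds:

1. $\ell(y,\cdot)$ and $g$ are quadratic;
2. $\ell(y,\cdot)$ is Lipschitz, and $\ell(y,\cdot)$ and $g$ have bounded, uniformly continuous third derivatives.

Then, almost surely, $\widehat{\mathrm{Bias}}{}^2_1=O(1)$ and
$$
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \max_{1\le k\le\delta n}\frac1d\|\beta_k-\beta_1\|^2=0.
$$

### 4.3 Bias of problems with kinks

Let $y=z+\varepsilon$ and $\ell(y,z)=L(y-z)$. Suppose that $L$ and $g$ are piecewise quadratic with finitely many pieces. Then $F$ is a piecewise affine function of $\omega-y$, and $G$ is a piecewise affine function of $h$. Writing $p$ for densities, set
$$
\mathcal J_F=\sum_t\big(F'(t^+)-F'(t^-)\big)^2p_{\omega-y}(t),\qquad
\mathcal J_G=\sum_t\big(G'(t^+)-G'(t^-)\big)^2p_h(t).
$$
For a centered variable $W$, let $W_k$ be $k^{-1/2}$ times a sum of $k$ independent copies of $W$. Let $W_k'$ be an independent copy of $W_k$, and put
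$$
\mathcal E_k(W)=\tfrac1{12}\big(\mathbb E|W_k-W_k'|^3-2\,\mathbb E|W_k|^3\big).
$$
Finally let $Z_\kappa=\sqrt{1-\kappa}\,Z+\sqrt\kappa\,\xi$, where $Z$, $\xi$ and $F$ are independent.

**Theorem 4.3 (Jackknife bias with kinks).** In this setting, suppose that $\theta_\star$ and $\varepsilon$ are sub-Gaussian with uniformly continuous densities. For every deterministic sequence $1\le k=o(n)$,
$$
\sqrt{k/n}\ \widehat{\mathrm{Bias}}{}^2_k-C_k\longrightarrow0\quad\text{in probability},
$$
where
$$
C_k=\frac{\alpha^{3/2}}{(1-\kappa)^{5/2}}\Big[\mathcal J_G\,\mathcal E_k(FZ_\kappa)+\alpha\,\big(\mathbb E[G'^2]\big)^{5/2}\mathcal J_F\,\mathcal E_k(F\xi)\Big]. \tag{4}
$$
Moreover, $\inf_kC_k>0$ unless $L$ and $g$ are both quadratic on all of $\mathbb R$.

### 4.4 Existence of a solution

**Proposition 4.4.** Under Assumption 1, let $g$ be strongly convex and let each $\ell(y,\cdot)$ be non-negative and non-constant. Suppose that $\ell(y,x)+|g(x)|\lesssim1+y^2+x^2$. Suppose also that, for each $t\in\mathbb R$, the derivative of $\ell(y,\cdot)$ at $tz$ exists almost surely and is not almost surely zero. Then Assumption 2 holds.

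For the Lasso with noisy labels, (2) is the calibration system solved by Bayati and Montanari (2012). There $a=v/(1+v)\in(0,1)$, so Assumption 2 holds as well.

## 5 Discussions and main findings

Whenever they exist, write $\mathsf V(r)$ and $\mathsf B(r)$ for the limits in probability of $\widehat{\mathrm{Var}}_k$ and $\widehat{\mathrm{Bias}}{}^2_k$ at $k=\lfloor(1-r)n\rfloor$. These are the quantities that the fixed-ratio theory computes. Applying our theorems with $r_n\to1$ slowly enough gives the following comparison.

| Estimate | Fixed ratio, $r\to1$ | Delete-one jackknife |
|---|---|---|
| Variance | $\hat q\,\mathbb E[G'^2]/(1-\kappa)$ | the same limit |
| Squared bias, smooth | a finite limit | the same limit |
| Squared bias, kinks | $\sim C_\infty/\sqrt{1-r}$ | $\sim C_1\sqrt n$ |

Here $C_\infty=\lim_kC_k$ is obtained from (4) with $\mathcal E_\infty(W)=\frac{2-\sqrt2}{3\sqrt\pi}(\mathbb EW^2)^{3/2}$.

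### 5.1 Ridge and logistic regression

The first two rows justify the identification of the jackknife with $r\to1$ in both examples of Clarté et al. With a ridge penalty $G'=v$, and the true variance in their model is $v^2\hat q$. The jackknife therefore overestimates it by exactly the factor $1/(1-\kappa)$.

### 5.2 The Lasso

Take the square loss, $g=\lambda|\cdot|$ and centered Gaussian noise. Then $F$ is Gaussian, $\mathcal J_F=0$ and $\kappa=\mathbb P(G\ne0)/\alpha$. For Gaussian covariates,
$$
\frac{\widehat{\mathrm{Bias}}{}^2_1}{\sqrt n}\longrightarrow\Big(\frac12-\frac4{3\pi}\Big)\frac{\hat q^{3/2}\,\big(p_h(\lambda)+p_h(-\lambda)\big)}{\hat v^2(1-\kappa)^{5/2}} .
$$
The normalized squared error of $\hat\theta$ stays bounded, so jackknife bias correction makes that error diverge.

**Dependence on $k$ —** In this example $C_1/C_\infty\approx0.686$. Substituting $r=1-1/n$ into the fixed-ratio answer gives the right power of $n$ but the wrong constant.

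**Dependence on the design —** System (2) does not involve the law of $Z$, but $C_1$ does. Take $\alpha$ large, so that $\kappa$ is small, and let $Z$ be a slightly smoothed random sign. Then $FZ_\kappa$ is nearly Gaussian, and $C_1/C_\infty$ is close to $1$.

**Origin of the rate —** Deleting $k$ samples moves a typical coordinate of $h$ by about $\tau=\sqrt{k/n}$. About $n\tau$ coordinates lie that close to a kink. For them, upward and downward moves do not cancel, and a mean displacement of order $\tau$ remains. After rescaling, this contributes $\tau^{-4}\cdot\tau\cdot\tau^2=\tau^{-1}$.

## 6 Conclusion & Perspectives

We have carried the exact theory of subsampling down to a single deleted point. Kinks leave the jackknife variance finite but make the bias estimate diverge, with a constant that the fixed-ratio equations do not determine.

Our results do not cover the critical case $\kappa=1$. Theorem 4.3 is restricted to the linear model, because its proof varies the noise and the signal continuously. Its analogue for classification, and rates of convergence in all three theorems, remain open.

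## References

- M. Bayati, A. Montanari (2012). The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory* 58.
- P. Bellec, T. Koriyama (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. Preprint.
- P. Bellec, T. Koriyama (2024). Asymptotics of resampling without replacement in robust and logistic regression. arXiv:2404.02070.
- E. Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.
- L. Clarté, A. Vandenbroucque, G. Dalle, B. Loureiro, F. Krzakala, L. Zdeborová (2024). Analysis of bootstrap and subsampling in high-dimensional regularized regression. arXiv:2402.13622.
- H. Cui (2026). Influence diagnostics in high-dimensional M-estimation: precise asymptotics. arXiv:2607.09250.
- D. Donoho, A. Montanari (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Relat. Fields* 166.
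- J.-H. Du, P. Patil (2024). Implicit regularization paths of weighted neural representations. arXiv:2408.15784.
- N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu (2013). On robust regression with high-dimensional predictors. *PNAS* 110.
- N. El Karoui, E. Purdom (2018). Can we trust the bootstrap in high-dimensions? *JMLR* 19.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- T. Koriyama, P. Patil, J.-H. Du, K. Tan, P. Bellec (2024). Precise asymptotics of bagging regularized M-estimators. arXiv:2409.15252.
- H. Lin et al. (2026). On the accuracy of approximate leave-one-out with blockwise nonsmooth regularization in high-dimensions. arXiv:2610.27502.
- L. Lin, F. Su, W. Mou, P. Ding, M. Wainwright (2024). When is it worthwhile to jackknife? arXiv:2411.02909.
- E. Pintelas (2026). The variance of cross-validation in the proportional regime. arXiv:2612.41595.
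- M. Rudelson, R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.
- M. Rudelson, R. Vershynin (2015). Small ball probabilities for linear images of high-dimensional distributions. *IMRN*.
- J. Shao, C. F. J. Wu (1989). A general theory for jackknife variance estimation. *Ann. Statist.* 17.
- M. Talagrand (1996). A new look at independence. *Ann. Probab.* 24.
- M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, F. Krzakala (2025). Asymptotics of non-convex generalized linear models in high-dimensions. arXiv:2502.20003.
- T. Wang, X. Zhong, Z. Fan (2024). Universality of approximate message passing algorithms and tensor networks. *Ann. Appl. Probab.* 34; arXiv:2206.13037.

## A Derivation of the fixed-point representation

**Conventions —** Put $N=n+d$. The coordinates $l\in[N]$ form block 1 (samples) and block 2 (features). We write $[l]$ for the block of $l$, and $x_{(1)},x_{(2)},x_U$ for restrictions of a vector, extended by zero when needed. Unmarked matrix norms are operator norms. Almost surely $\|X\|=O(1)$.

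A sequence of sets $U\subset[N]$ is *sparse* if $|U|=o(N)$. We write $x\approx x'$ if $\|x-x'\|=o(\sqrt N)$. A vector $x$ is *spread* if $x_U\approx0$ for every sparse $U$.

Each almost sure statement below holds simultaneously for all sequences satisfying its hypotheses, including data-dependent ones. Its $o(1)$ and $O(1)$ terms are therefore uniform, for instance over all $|U|\le k_n$ when $k_n=o(n)$.

We use the following consequence of the continuous mapping theorem and uniform integrability.

**(C)** Suppose that the empirical law of the rows of $x$ converges in the Wasserstein distance $W_2$, and that $x'\approx x$. Let $f$ have linear growth and be continuous at almost every point of the limit. Then $f(x')\approx f(x)$, the empirical law of $(x,f(x))$ converges in $W_2$, and $f(x)$ is spread. We may replace $f(x')$ by $f_n(x')$ if the $f_n$ share a growth bound and $f_n(t_n)\to f(t)$ whenever $t_n$ tends to a continuity point $t$.

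**Optimality conditions —** Define
$$
u=\Big(\frac{\omega}{\sqrt v},\frac h{\sqrt{\hat v}}\Big),\qquad P(u)=\big(-\sqrt v\,F(\omega),\sqrt{\hat v}\,G(h)\big),\qquad J=\frac1{\sqrt\mu}\begin{pmatrix}0&-X\\X^\top&0\end{pmatrix},
$$
where now $\omega\in\mathbb R^n$ and $h\in\mathbb R^d$. Each coordinate map $P_l$ is non-decreasing and 1-Lipschitz, and $J$ is skew-symmetric. With $\theta=G(h)$ and $\psi=F(\omega)$, the equation
$$
u=(I-J)P(u) \tag{5}
$$
reads $\omega=X\theta-v\psi$ and $h=X^\top\psi+\hat v\theta$. Equivalently, $-\psi_i\in\partial\ell(y_i,x_i^\top\theta)$ and $X^\top\psi\in\partial g(\theta)$. Thus solutions of (5) correspond to primal–dual solutions of (1). Deleting $S$ amounts to setting $P_i\equiv0$ for $i\in S$.

The *slope* of $P$ between $u'$ and $u''$ is the vector $c'\in[0,1]^N$ with $P(u')-P(u'')=C'(u'-u'')$, where $C'=\operatorname{diag}(c')$. Where two coordinates coincide we use the derivative, with any fixed convention at its finitely many exceptional points.

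By Bessel's inequality, $q-m^2/\rho\ge(\mathbb E\xi G)^2=\hat qv^2>0$. So $\omega$ has a density given $(z,\varepsilon)$, and $h$ has a density. The exceptional points therefore carry no mass in the limit, and (C) applies to slopes.

**Lemma A.1.** Almost surely there are vectors $u^\circ\approx(I-J)P(u^\circ)$ for which the empirical laws of $(x_i^\top\theta_\star,\varepsilon_i,\omega_i^\circ)$ and $(\theta_{\star j},h_j^\circ)$ converge in $W_2$ to the laws in Section 2.1.

*Proof.* We use the state evolution theorem of Wang, Zhong and Fan (2024, Section 2.3). Consider a recursion that alternately multiplies an input by $X$ or $X^\top$. Each input is a coordinatewise Lipschitz function of earlier outputs and of bounded i.i.d. side information independent of $X$. From each product one subtracts the earlier inputs, weighted by the expected partial derivatives. If the limiting Gram matrices of the inputs are non-singular, the outputs converge almost surely in $W_2$, jointly with the side information. Their limit is Gaussian, independent of that information, with those Gram matrices as covariances. Weights and covariances carry a factor $\alpha$ for products with $X^\top$.

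Start from $h^0=\hat m\theta_\star+\sqrt{\hat q}\,\xi^0$, with $\xi^0$ an independent standard Gaussian vector, and from $\psi^{-1}=0$. Iterate
$$
\theta^t=G(h^t),\quad \omega^t=X\theta^t-v\psi^{t-1},\quad\psi^t=F(\omega^t),\quad h^{t+1}=X^\top\psi^t+\hat v\theta^t.
$$
By (2), this has the required form, with outputs $z=X\theta_\star$, $\omega^t$ and $h^{t+1}-\hat m\theta_\star$.

To meet the regularity hypotheses, clip the side information and the nonlinearities at $1/\eta$ and mollify at scale $\eta$. Insert dummy steps where needed, and add $\eta$ times a fresh vector of random signs to each input. As $\eta\to0$, the covariances of this modified recursion converge by induction. So do its correction weights: by Stein's lemma, they are regression coefficients on the non-degenerate Gaussians $(z,\omega^t)$ and $h^t-\hat m\theta_\star$. Let $\eta_n\to0$ slowly. Induction using (C) and $\|X\|=O(1)$ shows that each modified iterate is $\approx$ the original one.

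State evolution thus holds for the original recursion, and by (2) every iterate has the stated limit law. Put $Q_t=\lim d^{-1}(\theta^t)^\top\theta^{t+1}$. Then $Q_{t+1}=\Psi(Q_t)$ with $\Psi(q)=q$, where $\Psi$ composes the two maps
$$
\operatorname{Cov}(\omega,\omega')\mapsto\alpha\mathbb E[F(\omega)F(\omega')],\qquad \operatorname{Cov}(h,h'\mid\theta_\star)\mapsto\mathbb E[G(h)G(h')].
$$
Their derivatives are $\alpha\mathbb E[F'(\omega)F'(\omega')]$ and $\mathbb E[G'(h)G'(h')]$. By Cauchy–Schwarz, $\Psi$ is $\kappa$-Lipschitz.

Consecutive iterates therefore have limiting mean squared distance $O(\kappa^t)$. The residual of (5) at step $t$ is a bounded linear function of $\psi^t-\psi^{t-1}$ and $\theta^t-\theta^{t-1}$. Take $t=t_n\to\infty$ slowly. ∎

Define $M(c')=I-(I-J)C'$.

**Lemma A.2.** There is a constant $C_0$ such that, almost surely, $\|M(c')^{-1}\|\le C_0$ for large $n$ whenever the empirical laws of the two blocks of $c'$ converge to those of $a$ and $b$.

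*Proof.* Let $I_0=\{l:c'_l<\eta\}$ and $I_1=\{l:c'_l>1-\eta\}$. By (3) and $\kappa<1$,
$$
\alpha\mathbb P(a>0)>\mathbb P(b=1),\qquad\mathbb P(b>0)>\alpha\mathbb P(a=1).
$$
Hence there is $\gamma>0$ such that, for all small $\eta$ and large $n$, both non-zero blocks of $J_{I_0^c,I_1}$ have at least $\gamma N$ more rows than columns.

Consider any $s\times s'$ submatrix of $X$ or $X^\top$ with $s\ge s'+\gamma N$. A unit linear combination of independent copies of $Z$ has a bounded density (Rudelson and Vershynin, 2015). So the image of a fixed unit vector has norm at most $2\sigma$ with probability at most $(O_\gamma(\sigma))^s$. Take a union bound over a net of size $(O(1/\sigma))^{s'}$ and over the at most $2^{N+1}$ submatrices. For small $\sigma=\sigma(\gamma)$, almost surely all of them eventually have least singular value at least $\sigma$.

Now let $M(c')x=e$ with $\|x\|=1$. Skew-symmetry gives
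$$
\sum_lc_l'(1-c_l')x_l^2=(C'x)^\top e\le\|e\|. \tag{6}
$$
Thus $x$ has norm at most $\sqrt{2\|e\|/\eta}$ outside $I_0\cup I_1$, and
$$
\|x_{I_0}+Jx_{I_1}\|\lesssim\|e\|+\eta+\sqrt{\|e\|/\eta}.
$$
Restricting to $I_0^c$ bounds $\|x_{I_1}\|$, and then $\|x_{I_0}\|$, by a multiple of the right side. The constant does not depend on $\eta$. For small fixed $\eta$, this forces $\|e\|\gtrsim1$. ∎

**Lemma A.3.** Almost surely the following holds. Form $\tilde P$ by setting a sparse set of coordinate maps to zero and computing the labels from any $\tilde z\approx z$ and $\tilde\varepsilon\approx\varepsilon$. For large $n$, equation (5) with $\tilde P$ has exactly one solution $\tilde u$, and $\tilde u\approx u^\circ$.

*Proof.* Let $\Phi(x)=x-(I-J)\tilde P(x)$. By (C), $\Phi(u^\circ)\approx0$. Choose a radius $R_n=o(\sqrt N)$ with $\|\Phi(u^\circ)\|=o(R_n)$. On the ball of this radius around $u^\circ$, all slopes of $\tilde P$ are $\approx P'(u^\circ)$. Lemma A.2 gives
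$$\|\Phi(x)-\Phi(x')\|\ge\|x-x'\|/C_0$$
there. By invariance of domain, the image contains the open ball of radius $R_n/C_0$ around $\Phi(u^\circ)$, and hence contains $0$.

If there were a second solution, (6) would force the slope between the two to be $0$ or $1$ wherever they differ. Then $\tilde P$ would be affine on the segment joining them, and the whole segment would consist of solutions. This contradicts injectivity on the ball. ∎

From now on $u$ is the solution for the full data, $P_l$ also denotes the value $P_l(u_l)$, and $c=P'(u)$. The solution with $S$ deleted is $u^S$. Define
$$
K(c')=M(c')^{-1}(I-J)=\big((I-J)^{-1}-C'\big)^{-1},\qquad K=K(c),\qquad M=M(c).
$$
With $\Sigma=\operatorname{diag}(I_n,-I_d)$, direct algebra gives, for any slopes,
$$
M^{-1}=I+KC,\qquad K^\top=\Sigma K\Sigma,\qquad K(c')-K(c'')=K(c')(C'-C'')K(c''). \tag{7}
$$
For $\tilde u$ as in Lemma A.3, put $w=\tilde P(\tilde u)-P(u)-C(\tilde u-u)$. Subtracting the two fixed-point equations gives the exact identities
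$$
\tilde u-u=Kw,\qquad\tilde\theta-\hat\theta=\mathcal Lw,\qquad \mathcal Lw:=\hat v^{-1/2}\big[(I+CK)w\big]_{(2)}. \tag{8}
$$
They also hold with any deleted fit as the base point.

## B Response to sparse perturbations

A *local vector* $f$ is obtained by applying a bounded, almost everywhere continuous function to $(z_i,\varepsilon_i,u_i)$ in block 1, and another to $(\theta_{\star j},u_j)$ in block 2. Let $f_1,f_2$ denote the corresponding limit variables. Since $\kappa<1$, there is a unique solution of
$$
\mu\gamma_1=\mathbb Ef_2+\gamma_2\,\mathbb Eb^2,\qquad\mu\gamma_2=\alpha\big(\mathbb Ef_1+\gamma_1\,\mathbb Ea^2\big). \tag{9}
$$

**Lemma B.1.** Fix a local vector $f$. Almost surely, for all sparse $U$ and all slopes $c'\approx c$:

(a) $\|K(c')_{UU}\|\to0$ and $\|K(c')_{\cdot U}-K_{\cdot U}\|\to0$.

(b) $\|(K^\top\operatorname{diag}(f)K)_{UU}-\operatorname{diag}(\gamma_{[l]})_{l\in U}\|\to0$.

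(c) $Kf$ is spread.

(d) Uniformly in $l$, the empirical law of $(\sqrt nK_{li}P_i)_{i\le n}$ converges weakly to the law of $V_{[l]}$, where
$$
V_1=\sqrt{\frac{\alpha\,\mathbb E[G'^2]}{v(1-\kappa)}}\,F\xi,\qquad V_2=\sqrt{\frac{\alpha}{\hat v(1-\kappa)}}\,FZ_\kappa.
$$

A bounded vector $e\approx0$ is uniformly $o(1)$ outside some sparse set. Hence (a) implies $\|\operatorname{diag}(e)K_{\cdot U}\|\to0$. In particular, (b) persists if $K$ is replaced by $K(c')$ and $f$ by a bounded $f'\approx f$.

*Proof.* **Step 1: removing $U$.** Set the coordinate maps in $U$ to zero, and recompute the labels without the features in $U$. Let $c^U,f^U$ be the derivative and the local vector at the resulting solution, set to zero on $U$. If there is no unique solution, set both to zero everywhere.

Since $\theta_\star$ is spread, Lemma A.3 gives $c^U\approx c$ and $f^U\approx f$. Both vectors are independent of $B=J_{U^c,U}$, and so is $M_U=M(c^U)_{U^cU^c}$. The matrix $M(c^U)$ is block triangular, so $\|M_U^{-1}\|\le C_0$.

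For a matrix $H$, put $t_1(H)=\operatorname{tr}_2H/(d\mu)$ and $t_2(H)=\operatorname{tr}_1H/(d\mu)$, where $\operatorname{tr}_j$ is the trace over block $j$. If $H$ has bounded norm and is independent of $B$, then
$$
B^\top HB=\operatorname{diag}\big(t_{[l]}(H)\big)_{l\in U}+o(1). \tag{10}
$$
Indeed, for fixed unit vectors $x,x'$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the probability of an $\eta$-deviation of $x^\top B^\top HBx'$ by $2e^{-c_\eta N}$. For $|U|\le\delta N$ with $\delta$ small, this absorbs a union bound over nets, over $U$, and over a second set $U'$ of that size on which $H$ may depend. So (10) holds almost surely for all sparse sequences. The same net argument with a linear sub-Gaussian bound gives $\|J_{UU}\|\to0$.

Taking $H=M_U^{-\top}\operatorname{diag}(1_{U'})M_U^{-1}$ shows that
$$
\|(M_U^{-1}B)_{U'\cdot}\|\to0\quad\text{for every sparse }U'. \tag{11}
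$$
Also $\|M(c^U)^{-1}-M^{-1}\|_F\lesssim\|c^U-c\|=o(\sqrt N)$. We may therefore evaluate the normalized traces below at $c,f$ instead of $c^U,f^U$.

**Step 2: proof of (a).** Solving $x=(I-J)(C^Ux+w)$ for $w$ supported on $U$ gives
$$
K(c^U)_{U^cU}=-M_U^{-1}B,\qquad K(c^U)_{UU}=I-J_{UU}-B^\top C^UM_U^{-1}B. \tag{12}
$$
Put $s_j=t_j(CM^{-1})$, which is non-negative by (6). By (10), the second matrix in (12) is $\operatorname{diag}(1-s_{[l]})+o(1)$. By (7) and (11), the columns $U$ change by $o(1)$ if $c^U$ is replaced by any $c''\approx c$ that vanishes on $U$.

Take $U=\{l\}$, and let $c''$ be $c$ with entry $l$ set to zero. Identity (7) gives $(1+c_lK_{ll})(1-c_lK(c'')_{ll})=1$. Therefore
$$
(CM^{-1})_{ll}=\frac{c_l}{1-c_l+c_ls_{[l]}+o(1)},
$$
and the denominators stay away from zero because $K$ is bounded. Every limit point of $(s_1,s_2)$ thus satisfies
$$
\mu s_2=\alpha\,\mathbb E\frac a{1-a+as_1},\qquad\mu s_1=\mathbb E\frac b{1-b+bs_2}.
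$$
If $s_1>1$, the first equation gives $s_2<1$, and then
$$
\mu\le\alpha\,\mathbb E\frac{as_1}{1-a+as_1}=\mu s_1s_2=\mathbb E\frac{bs_2}{1-b+bs_2}\le\mu.
$$
Equality forces $a,b\in\{0,1\}$, contrary to $\kappa<1$. The case $s_1<1$ is the same with the inequalities reversed. Hence $s_1,s_2\to1$.

So $K(c'')_{UU}=o(1)$ whenever $c''\approx c$ vanishes on $U$. By (7), restoring the slopes on $U$ changes the columns $U$ by $o(1)$. For every $c'\approx c$ we obtain
$$
K(c')_{U^cU}=-M_U^{-1}B+o(1),\qquad K(c')_{UU}=o(1), \tag{13}
$$
which proves (a).

**Step 3: proof of (b) and (c).** By (13) and (10), statement (b) holds with $\gamma_j$ replaced by $\gamma_{j,n}=t_j(M^{-\top}\operatorname{diag}(f)M^{-1})$. By (7) and (a),
$$
(M^{-\top}\operatorname{diag}(f)M^{-1})_{ll}=f_l+c_l^2\gamma_{[l],n}+o(1).
$$
Summing over each block shows that $\gamma_{j,n}$ solves (9) up to $o(1)$. This proves (b).

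For (c), identities (7) and (13) give $\|(Kf)_U\|=\|B^\top e\|+o(\sqrt N)$ with $e=M_U^{-\top}\Sigma f^U$. Apply (10) to $H=ee^\top/N$, whose normalized traces vanish.

**Step 4: proof of (d).** It suffices to treat $P_{(1)}$ clipped at a fixed level, which is a local vector $f$. Take $U=\{l\}$. By (7) and (13), we may replace $\sqrt nK_{li}f_i$ by
$$-\Sigma_{ll}\sqrt n\,(M_U^{-1}B)_if_i^U.$$
Condition on $M_U$ and $f^U$. On $U^c$ we have $M_U^{-1}=I+K(c^U)C^U$, and all entries of $K(c^U)$ are $o(1)$ by (a). So $\sqrt n(M_U^{-1}B)_i$ is $\sqrt nB_i$ plus a sum of independent terms with vanishing coefficients.

By Lindeberg's theorem, that sum is asymptotically Gaussian and independent of $B_i$. By (b), its variance tends to $\alpha\gamma_1/\mu$, with (9) applied to the local vector equal to $c^2$ on the block opposite to $l$ and zero elsewhere.

- If $[l]=1$, then $B_i=0$ and $\gamma_1=\mathbb Eb^2/(\mu(1-\kappa))$.
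- If $[l]=2$, then $B_i=-X_{il}/\sqrt\mu$ and $\gamma_1=\kappa/(1-\kappa)$.

Since $P_i=-\sqrt v\,\psi_i$, this identifies the conditional mean of the empirical law with the clipped version of $V_{[l]}$.

For rational $t$, the empirical average of $(\,\cdot-t)_+$ is a convex, $O(n^{-1/2})$-Lipschitz function of the standardized entries of $B$. Truncate these at $\log n$. Talagrand's (1996) inequality for convex functions of bounded independent variables bounds the probability of an $\eta$-deviation by $O(e^{-c_\eta n/\log^2n})$. A union bound over $l$ and the Borel–Cantelli lemma finish the proof. ∎

## C Derivation of the variance and of the smooth bias

### C.1 Proof of Theorem 4.1

Existence and uniqueness follow from Lemma A.3. Let $c'$ be the slope between $u$ and $u^S$ of the map with $S$ deleted. Subtracting the two equations gives
$$
u^S-u=-K(c')P_S. \tag{14}
$$
By Lemma B.1(a),
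$$\hat\theta^S-\hat\theta=-\hat v^{-1/2}(CKP_S)_{(2)}+o(\|P_S\|).$$
For $f=(c^2)_{(2)}$, the solution of (9) is
$$
\gamma_1=\frac{\mathbb Eb^2}{\mu(1-\kappa)},\qquad\gamma_2=\frac\kappa{1-\kappa}. \tag{15}
$$
Put $\chi=\mathbb E[G'^2]/(1-\kappa)$. Lemma B.1(b) with $U=S\cup S'$ gives
$$
(\hat\theta^S-\hat\theta)^\top(\hat\theta^{S'}-\hat\theta)=\chi\|\psi_{S\cap S'}\|^2+o(\|\psi_S\|\|\psi_{S'}\|).
$$
Averaging over $S=S'$ gives $(\chi+o(1))\frac kn\|\psi\|^2$. Averaging over independent $S,S'$ gives $o(\frac kn\|\psi\|^2)$. Subtract, and use $\|\psi\|^2/d\to\hat q$. ∎

### C.2 Proof of Theorem 4.2

Put $\beta(S)=\sum_{i\notin S}(\hat\theta^{S\cup i}-\hat\theta^S)$. Telescoping gives
$$
\beta_k=\frac1k\sum_{j<k}\frac n{n-j}\langle\beta(S)\rangle_j. \tag{16}
$$
We will find a single vector $w_\star$ of norm $O(\sqrt N)$ such that $\beta_k\approx\mathcal Lw_\star$ for every $k=o(n)$. The theorem then follows by a diagonal argument.

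Let $S$ be sparse, let $i\notin S$, and put $\Delta^i=u^{S\cup i}-u^S$. Write $K^S=K(c^S)$, and write $P^S$ for the values of the deleted map at $u^S$. By (14) at base $S$, $\|\Delta^i\|\lesssim|P_i^S|$ and $\|\Delta^i\|_\infty=o(|P_i^S|)$. By (8) at base $S$,
$$
\Delta^i=K^Sw^i,\qquad w^i=-(1+o(1))P_i^Se_i+\tilde w^i, \tag{17}
$$
where $e_i$ is a basis vector and $\tilde w^i$ consists of Taylor remainders outside $S\cup i$.

In case 1, $\tilde w^i=0$. Thus $\sum_iw^i\approx w_\star:=-P_{(1)}$.

In case 2, the $P_i^S$ are bounded, and the $P_l''$ are bounded and uniformly continuous. For $l\notin S\cup i$,
$$\tilde w_l^i=\big(\tfrac12P_l''(u_l^S)+o(1)\big)(\Delta_l^i)^2.$$

Call $S$ *good* if, for every $i\notin S$, the entries of $K^{S\cup i}e_i$ outside $S\cup i$ are at most $n^{-1/3}$ in absolute value. By (12), they are linear in $x_i$, with coefficients independent of $x_i$. On $\{\|M_{S\cup i}^{-1}\|\le C_0\}$, each violates the bound with probability $e^{-\Omega(n^{1/3})}$. By Markov's inequality and Borel–Cantelli, almost surely the fraction of bad sets of each sparse size is eventually at most $n^{-2}$. Since $\|\beta(S)\|\lesssim n$, bad sets are negligible in (16).

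Let $S$ be good. In (14) at base $S$, the slope $c'$ vanishes on $S\cup i$, and $\|c'-c^{S\cup i}\|\lesssim\|\Delta^i\|\lesssim1$. By (7),
$$\|(K(c')-K^{S\cup i})e_i\|\lesssim n^{-1/3}.$$
Hence $|\Delta_l^i|\lesssim n^{-1/3}$ outside $S\cup i$, and $\|\tilde w^i\|\lesssim n^{-1/3}$.

Put $\epsilon_l=\sum_i(K^S\tilde w^i)_l^2$, so that $\sum_l\epsilon_l\lesssim n^{1/3}$. Let $\gamma$ solve (9) for $f=(P^2)_{(1)}$. By (17), (7) and Lemma B.1(a,b),
$$
\sum_{i\notin S,\ i\ne l}(\Delta_l^i)^2=\gamma_{[l]}+o(1)+O(\sqrt{\epsilon_l}+\epsilon_l).
$$
The last term has squared norm $O(n^{2/3})$ as a vector in $l$. Therefore
$$
\sum_iw^i\approx w_\star:=-P_{(1)}+\big(\tfrac12\gamma_{[l]}P_l''(u_l)\big)_{l\le N}.
$$

In both cases, $Kw_\star$ is spread by Lemma B.1(c), after clipping $P$ in case 1. Thus $(C^S-C)Kw_\star\approx0$, and (7) gives $K^Sw_\star\approx Kw_\star$. Identity (8) now yields $\beta(S)\approx\mathcal Lw_\star$, and (16) concludes. ∎

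## D Derivation of the bias with kinks

Put $\tau=\sqrt{k/n}$, so that $n^{-1/2}\le\tau\to0$. Subtract $y_i/\sqrt v$ from each sample coordinate of $u$, keeping the same notation. Each block now has one fixed piecewise affine map, and (5) becomes
$$
u=(I-J)P(u)+\zeta_{(1)}+J\zeta_{(2)},\qquad\zeta=\big(-\varepsilon/\sqrt v,\ \sqrt{\hat v}\,\theta_\star\big).
$$
We use right derivatives at breakpoints. Let $D_l$ be the distance from $u_l$ to the nearest breakpoint, with $D_l=\infty$ if there is none. Let $D_l^i$ be the same distance for $u^i=u^{\{i\}}$. Write $N_1=n$ and $N_2=d$, and let $p_j$ be the limiting density of $u_l$ in block $j$.

### D.1 Coordinates near a breakpoint

**Lemma D.1.**

(a) For $|S|\le1$ and $l\notin S$, the law of $u_l^S$ has a uniformly bounded density on an event that does not depend on the samples in $S$. Almost surely, all these events hold for large $n$.

(b) Let $f_n\ge0$ be uniformly bounded, with a common compact support. For fixed $t$,
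$$
\frac1{\tau N_j}\sum_{[l]=j}f_n\Big(\frac{u_l-t}\tau\Big)-p_j(t)\int f_n\longrightarrow0\quad\text{in probability}.
$$

*Proof.* Vary $\zeta_U$, where $|U|\le3$, in the box $[-\log n,\log n]^U$. Lemma A.3 applies throughout the box. By (7), two solutions differ by
$$
\Delta u=\Delta\zeta+K(c')\big(C'\Delta\zeta-\Delta\zeta_{(2)}\big),\qquad c'\approx c.
$$
Fix $\eta\in(0,1/2]$. Let $E_U$ be the event that $u_U-\zeta_U$ is an $\eta$-Lipschitz function of $\zeta_U$ on the box. This event does not depend on $\zeta_U$. By Lemma B.1(a), almost surely all $E_U$ hold for large $n$, and so does $\|\zeta\|_\infty\le\log n$. The same is true after deleting any one sample.

On $E_U$, the map $\zeta_U\mapsto u_U$ is injective with Jacobian determinant $1+O(\eta)$. Changing variables proves (a).

For (b), let $o_\eta$ denote a term that vanishes as $n\to\infty$ and then $\eta\to0$. Let $x^0$ be the value of $u_U$ at $\zeta_U=0$. Condition on everything except $\zeta_U$, and restrict to $E_U$ and the box. The density of $u_U$ at $x$ is then
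$$\prod_{l\in U}p_{\zeta_l}(x_l-x_l^0)+o_\eta,$$
uniformly in $x$. Indeed, a preimage $\zeta_U$ of $x$ lies within $\eta\|\zeta_U\|$ of $x-x^0$. The image of the box contains the ball of radius $(1-\eta)\log n$ around $x^0$. Finally, the densities $p_{\zeta_l}$ are uniformly continuous and vanish at infinity. Inside expectations, replacing $x^0$ by the actual $u_U-\zeta_U$ costs another $o_\eta$.

Define
$$
T_l=\tau^{-1}f_n\big((u_l-t)/\tau\big),\qquad\tilde T_l=p_{\zeta_l}(t-u_l+\zeta_l)\int f_n,
$$
and let $E=\bigcap_{|U|\le2}E_U\cap\{\|\zeta\|_\infty\le\log n\}$. The density estimate gives, for $l\ne l'$,
$$
\mathbb E[T_lT_{l'}1_E]\le\mathbb E[\tilde T_l\tilde T_{l'}]+o_\eta,\qquad\mathbb E[T_l^21_E]\lesssim\tau^{-1},\qquad\mathbb E[T_l1_E]\ge\mathbb E\tilde T_l-o_\eta.
$$
For the last bound, restrict to the event that $E$ holds for every value of $\zeta_l$ in its interval. Its probability tends to one uniformly in $l$, because we allowed $|U|=3$.

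In the linear model, Stein's lemma gives $\hat m=\hat v$. So $u_l-\zeta_l$ is independent of $\zeta_l$ in the limit law of each block. Hence the block average of the bounded variables $\tilde T_l$ is $p_j(t)\int f_n+o(1)$. Expand the squared error in (b) on $E$, and use the three bounds and $N\tau\to\infty$. Its expectation is at most $o_\eta$, which proves (b). ∎

### D.2 Single deletions

Put $\bar P_i=P_i/(1+c_iK_{ii})=(1+o(1))P_i$. Define the $N\times n$ matrix $A$ by $A_{li}=K_{li}\bar P_i$ for $l\ne i$, and $A_{ii}=0$. Then $\|A\|_F+\|A\mathbf 1\|\lesssim\sqrt n$. Let $\Omega_l=(1+D_l/\tau)^{-3/2}$.

**Lemma D.2.** There is a decomposition $A=A'+A''$ such that $\mathsf m_l=n\sum_i(A_{li}')^4$ and $\mathsf e_l=\sum_i(A_{li}'')^2$ satisfy
$$
\sum_l\Omega_l(1+\mathsf m_l)=O_P(n\tau),\qquad\sum_l\mathsf e_l=O_P(\sqrt n),\qquad\max_{|U|\le N\sqrt\tau}\sum_{l\in U}\mathsf e_l=o_P(\sqrt n).
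$$

*Proof.* Let $\Delta^i=u^i-u$ and $Y_i=\{l\ne i:D_l^i\le|\Delta_l^i|\}$, and put $\epsilon_i=\|\Delta^i_{Y_i}\|$. The set $Y_i$ is sparse, because $\Delta^i\approx0$ and the limit laws have no atoms. Linearization remainders at coordinates $l\ne i$, from either endpoint, vanish outside $Y_i$ and are bounded by $|\Delta_l^i|$ on it.

For $l\ne i$, define $\Gamma_{li}=K(c^{\{i\}})_{li}P_i$. Identity (8) at base $u^i$ shows that, away from coordinate $i$, $\Delta^i+\Gamma_{\cdot i}$ is $K(c^{\{i\}})$ applied to a vector supported on $Y_i$ of norm at most $\epsilon_i$.

At base $u$, the source in (8) has $w_i=-P_i-c_i\Delta_i^i$. Solving for $w_i$ and using Lemma B.1(a) gives $w_i=-\bar P_i+o(\epsilon_i)$. So, away from coordinate $i$, $\Delta^i+A_{\cdot i}$ is $K$ applied to a sparsely supported vector of norm $O(\epsilon_i)$.

Put $\mathsf E_{li}=|\Delta_l^i+\Gamma_{li}|+|A_{li}-\Gamma_{li}|$ for $l\ne i$, and $\mathsf E_{ii}=0$. By Lemma B.1(a),
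$$
\|\mathsf E_{\cdot i}\|\lesssim\epsilon_i,\qquad\|\mathsf E_{Ui}\|=o(\epsilon_i)\quad\text{for sparse }U. \tag{18}
$$
Take $U=Y_i$. The coordinates with $|\Gamma_{li}|<|\Delta_l^i|/2$ carry only an $o(1)$ fraction of $\epsilon_i^2$. Therefore
$$
\epsilon_i^2\lesssim\sum_{l\ne i}\Gamma_{li}^2\,1\{D_l^i\le2|\Gamma_{li}|\}. \tag{19}
$$

By (14), $|\Delta_i^i|=o(|P_i|)$, so $|P_i|\lesssim1+|u_i^i|$. Here $u_i^i=(x_i^\top(\hat\theta^{\{i\}}-\theta_\star)-\varepsilon_i)/\sqrt v$. Condition on the data without sample $i$. Restrict to the events of Lemma D.1(a), and to $\|M_{\{i\}}^{-1}\|\le C_0$ and $\|\hat\theta^{\{i\}}-\theta_\star\|\lesssim\sqrt d$. Almost surely these eventually hold for all $i$.

By (12), $\sqrt n|\Gamma_{li}|$ is then dominated by a product of two conditionally sub-Gaussian variables, whose moments are all bounded. Substitute this bound into (19). Each summand has conditional mean $\lesssim n^{-1}\min\{1,1/(n(D_l^i)^2)\}$. By Lemma D.1(a), its mean is $O(n^{-3/2})$. Hence $\sum_i\epsilon_i^2=O_P(\sqrt n)$.

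Set $A_{li}'=A_{li}1\{\mathsf E_{li}\le|\Gamma_{li}|\}$. Then $|A_{li}''|\le2\mathsf E_{li}$, and (18) gives both claims about $\mathsf e_l$.

Where $A_{li}'\ne0$, both $|A_{li}'|$ and $|D_l-D_l^i|$ are at most $2|\Gamma_{li}|$. Since $\tau\ge n^{-1/2}$,
$$
\Omega_l(\sqrt nA_{li}')^4\lesssim(1+D_l^i/\tau)^{-3/2}(1+\sqrt n|\Gamma_{li}|)^{11/2}.
$$
The same conditioning bounds the mean of the right side by $O(\tau)$. Lemma D.1(a) also gives $\sum_l\Omega_l=O_P(n\tau)$. ∎

### D.3 Proof of Theorem 4.3

Let $w^S$ be the source in (8) for the deletion of $S$, and write $\langle\cdot\rangle=\langle\cdot\rangle_k$. Then
$$\widehat{\mathrm{Bias}}{}^2_k=\frac{\|\mathcal L\langle w^S\rangle\|^2}{d\,\tau^4}.$$
We must determine $\langle w^S\rangle$ up to $o_P(\Lambda)$, where $\Lambda=\sqrt n\,\tau^{3/2}$. Define
$$
R_l(x)=P_l(u_l+x)-P_l(u_l)-c_lx.
$$
This function is 1-Lipschitz, and $|R_l(x)|\le(|x|-D_l)_+$.

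**Step 1: reduction to sums of entries of $A$.** Put $\delta^S=-A1_S$ and $x^S=w^S+\bar P_S$. By (8) and the definition of $\bar P$,
$$
x^S=R^S(\delta^S+Kx^S),
$$
where $R_l^S=R_l$ for $l\notin S$ and $R_l^S(x)=-c_lx$ for $l\in S$. Both $x^S$ and $R^S(\delta^S)$ have sparse support, since $u^S-u\approx0$ and $\delta^S\approx0$. Lemma B.1(a), applied to the union of the supports, gives
$$
\|x^S-R^S(\delta^S)\|=o(\|x^S\|)=o(\|R^S(\delta^S)\|).
$$
Next, $\|R^S(\delta^S)-R(\delta^S)\|\le2\|\delta_S^S\|$. Two given samples belong to $S$ with probability at most $\tau^4$, and three with probability at most $\tau^6$. Since $A_{ii}=0$,
$$
\langle\|\delta_S^S\|^2\rangle\le\tau^4\|A\|_F^2+\tau^6\|A\mathbf 1\|^2=o(\Lambda^2).
$$
Also $\langle\delta^S\rangle$ and $\langle\bar P_S\rangle$ have norm $O(\tau^2\sqrt n)=o(\Lambda)$. Put $\delta=\delta^S-\langle\delta^S\rangle$ and $\bar w=\langle R(\delta)\rangle$. We have shown that
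$$
\|\langle w^S\rangle-\bar w\|=o(\Lambda)+o\big(\langle\|R(\delta)\|\rangle\big).
$$

Split $\delta=\delta'+\delta''$ into the centered sums coming from $A'$ and $A''$. Convex moments of a sum sampled without replacement are at most those with replacement (Hoeffding, 1963, Theorem 4). Hence
$$
\langle(\delta_l')^4\rangle\lesssim\tau^4\mathsf m_l,\qquad\langle(\delta_l'')^2\rangle\le\tau^2\mathsf e_l. \tag{20}
$$
Using $(|x|-D)_+^2\le\min\{x^2,x^4/D^2\}$, we get
$$\langle R_l(\delta_l)^2\rangle\lesssim\tau^2\big(\Omega_l(1+\mathsf m_l)+\mathsf e_l\big).$$
By Lemma D.2 and $\sqrt n\le n\tau$, the sum over $l$ is $O_P(\Lambda^2)$. Thus $\|\langle w^S\rangle-\bar w\|=o_P(\Lambda)$.

**Step 2: coordinates far from a breakpoint.** Fix $\nu\ge1$. We have
$$|R_l(\delta_l)|\le(|\delta_l'|-D_l/2)_++(|\delta_l''|-D_l/2)_+.$$
By (20) and $(|x|-D/2)_+\le\min\{|x|,x^2/D\}$,
$$
\bar w_l^2\lesssim\frac{\tau^4\mathsf m_l}{D_l^2}+\min\Big\{\tau^2\mathsf e_l,\frac{\tau^4\mathsf e_l^2}{D_l^2}\Big\}.
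$$
Only $O_P(\sqrt n)$ coordinates have $\mathsf e_l>1$. Treating these separately, Lemma D.2 gives
$$
\sum_{D_l>\nu\tau}\bar w_l^2\le\big(\nu^{-1/2}O_P(1)+o_P(1)\big)\Lambda^2. \tag{21}
$$

**Step 3: coordinates near a breakpoint.** Let $u_l=t+\tau x_l$ with $|x_l|\le\nu$, where the slope jumps by $\jmath_t$ at $t$. Other breakpoints are at a fixed positive distance, and $\delta_l$ is centered. So
$$
\bar w_l=\tau\jmath_t\big(\langle(x_l+\delta_l/\tau)_+\rangle-(x_l)_+\big)+O(\langle\delta_l^2\rangle).
$$
Fix $M_0\ge1$ and let $\eta_n\to0$ slowly. Suppose first that $\mathsf m_l\le M_0$ and $\mathsf e_l\le\eta_n$. The squares of $(\sqrt nA_{li})_i$ are then uniformly integrable. By Lemma B.1(d), their empirical law converges to that of $V_{[l]}$ in $W_2$, uniformly over these $l$.

We pass to sums by a Hájek-type coupling. Draw $k$ samples with replacement, with multiplicities $\pi_i$, and complete the distinct draws uniformly to a set $S$ of size $k$. The coefficients $\pi_i-1_{i\in S}$ are exchangeable and sum to zero. Their expected sum of squares is $k(k-1)/n$. The two sampled sums of $A_{li}$ therefore differ by $O(\tau^2)$ in $L^2$.

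Moreover, passing to normalized sums of independent centered copies does not increase $W_2$ distances. Uniformly in $k$ and in these $l$, we conclude that
$$
\bar w_l=\tau\big(\jmath_tH_{[l]}(x_l)+o(1)\big),\qquad H_j(x)=\mathbb E\big(x-(V_j)_k\big)_+-x_+ .
$$

On the remaining near coordinates, both $\bar w_l^2$ and $\tau^2H_{[l]}(x_l)^2$ are $\lesssim\tau^2(1+\sqrt{\mathsf m_l}+\mathsf e_l)$. There are $O_P(n\tau)$ near coordinates, and $\Omega_l\ge(1+\nu)^{-3/2}$ on them. By Lemma D.2, those with $\mathsf m_l>M_0$ contribute $(M_0^{-1/2}O_P(1)+o_P(1))\Lambda^2$. Those with $\mathsf m_l\le M_0$ and $\mathsf e_l>\eta_n$ number $o_P(\sqrt n)$ and contribute $o_P(\Lambda^2)$.

Apply Lemma D.1(b) and let $M_0\to\infty$. This gives
$$
\frac1{N_j\tau^3}\sum_{[l]=j,\ D_l\le\nu\tau}\bar w_l^2=\sum_t\jmath_t^2\,p_j(t)\int_{-\nu}^\nu H_j^2+o_P(1). \tag{22}
$$

**Step 4: the constant.** The near part of $\bar w$ has sparse support. For any sparsely supported $w$, Lemma B.1(a,b) and (15) give
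$$
\|\mathcal Lw\|^2=\frac1{1-\kappa}\Big(\frac{\mathbb E[G'^2]}v\|w_{(1)}\|^2+\frac1{\hat v}\|w_{(2)}\|^2\Big)+o(\|w\|^2).
$$
The operator $\mathcal L$ is bounded, and $0\le H_j(x)\le\mathbb EV_j^2/(4|x|)$. We can therefore let $\nu\to\infty$ in (21) and (22), uniformly in $k$.

The distribution $H_j''$ is the law of $(V_j)_k$ minus a unit mass at zero. It has zero total mass and zero mean. The fourth derivative of $|x|^3/12$ is the unit mass at zero, so integration by parts gives
$$
\int H_j^2=\frac1{12}\iint|x-x'|^3H_j''(dx)H_j''(dx')=\mathcal E_k(V_j).
$$
Undoing the scaling of $u$, the sum $\sum_t\jmath_t^2p_j(t)$ equals $v^{5/2}\mathcal J_F$ in block 1 and $\hat v^{5/2}\mathcal J_G$ in block 2. Altogether,
$$
\tau\,\widehat{\mathrm{Bias}}{}^2_k=\frac{\alpha\,\mathbb E[G'^2]\,v^{3/2}\mathcal J_F\,\mathcal E_k(V_1)+\hat v^{3/2}\mathcal J_G\,\mathcal E_k(V_2)}{1-\kappa}+o_P(1).
$$
Since $\mathcal E_k$ is homogeneous of degree three, the fraction equals (4).

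Finally, $\mathcal E_k(V_j)=\int H_j^2>0$. By the central limit theorem and bounded fourth moments, it converges to $\mathcal E_\infty(V_j)>0$. The densities $p_h$ and $p_{\omega-y}$ are Gaussian convolutions, hence positive. Thus $\inf_kC_k>0$ as soon as $F$ or $G$ has a breakpoint, that is, unless $L$ and $g$ are both quadratic. ∎

## E Existence of a solution to the self-consistent equations

*Proof of Proposition 4.4.* Let $\xi'\sim\mathcal N(0,1)$ be independent of $(z,\varepsilon)$. For $t\ge0$, define
$$
\mathcal R(m,\sigma,t)=\min\big\{\alpha\,\mathbb E\,\ell(y,mz/\rho+\sigma\xi'+W):\ \alpha\,\mathbb EW^2\le t^2\big\},
$$
where $W\in L^2(z,\varepsilon,\xi')$. This function is continuous, convex, even in $\sigma$ and non-increasing in $t$. For $\Theta\in L^2(\theta_\star,\xi)$, put
$$
m=\mathbb E[\theta_\star\Theta],\qquad\sigma=\|\Theta-m\theta_\star/\rho\|_{L^2},\qquad t=\mathbb E[\xi\Theta].
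$$
The strongly convex functional $\mathcal R(m,\sigma,t)+\mathbb Eg(\Theta)$ has a unique minimizer $\Theta$ on $\{t\ge0\}$.

Suppose that $t=0$. By Jensen's inequality and uniqueness, $\Theta$ depends only on $\theta_\star$. Add $\eta\operatorname{sign}(\xi)1\{|\xi|>M_0\}$, and write $\pi=\mathbb P(|\xi|>M_0)$. Then $m$ is unchanged, $\sigma^2$ increases by $\eta^2\pi$, and $t$ becomes at least $\eta M_0\pi$. The penalty increases by $O(\eta\pi)$.

The loss is almost surely differentiable at $mz/\rho+\sigma\xi'$, and its derivative is not almost surely zero. For $\sigma=0$ this is the hypothesis, and for $\sigma>0$ it follows from non-constancy. The change in $\sigma$ costs $o(\eta)$: it is $O(\eta^2)$ if $\sigma>0$, and the derivative is independent of $\xi'$ if $\sigma=0$. Choosing $W$ opposite to the derivative gains at least $c_0\eta M_0\pi-o(\eta)$, with $c_0>0$ independent of $M_0$. For large $M_0$ this contradicts optimality. Thus $\sigma\ge t>0$.

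Optimality now gives a subgradient $(\lambda_1,\lambda_2,-\lambda_3)$ of $\mathcal R$, with $\lambda_2,\lambda_3\ge0$, such that
$$
\lambda_3\xi-\lambda_1\theta_\star-\frac{\lambda_2}\sigma\Big(\Theta-\frac m\rho\theta_\star\Big)\in\partial g(\Theta). \tag{23}
$$
If $\lambda_3=0$, this would determine $\Theta$ from $\theta_\star$ and give $t=0$. So $\lambda_3>0$.

By the subgradient inequality, the optimal $W$ has $\alpha\mathbb EW^2=t^2$, and $(m,\sigma,W)$ minimizes
$$
\alpha\,\mathbb E\,\ell(y,mz/\rho+\sigma\xi'+W)-\lambda_1m-\lambda_2\sigma+\lambda_3\sqrt{\alpha\mathbb EW^2}.
$$
Put $v=t/\lambda_3$. Since $x\le x^2/(2t)+t/2$, with equality at $x=t$, the same point is a minimizer when the last term is replaced by $\alpha\mathbb EW^2/(2v)$. Hence $W=vF(\omega)$ with $\omega=mz/\rho+\sigma\xi'$, and $\lambda_3^2=\alpha\mathbb EF^2=:\hat q$.

Differentiating the Moreau envelope in $m$ and $\sigma$ gives $\lambda_1=-\alpha\mathbb E[zF]/\rho$ and $\lambda_2=\sigma\hat v$, where $\hat v:=-\alpha\mathbb EF'$. We have $\hat v>0$ because the loss is not affine. Thus (23) says that $\Theta=G(h)$, with $\hat m$ as in (2). Stein's lemma gives $t=\sqrt{\hat q}\,\mathbb EG'$, that is, $v=\mathbb EG'$.

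All six equations hold. Strong convexity keeps $b$ bounded away from $1$, so $\kappa<1$ by (3). ∎
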